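# Minimax bounds for extremiles in heavy-tailed heteroscedastic regression with a moment restriction on the noise

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C14, G22

**Keywords:** Conditional extremiles; Heavy tails; Heteroscedastic regression; Minimax bounds; Moment restrictions

## Abstract

The noise in a heteroscedastic regression is commonly taken to be centered with unit variance. In some models, including the mean-variance model of Chen, Ma and Sun (2023), this is a restriction rather than a normalization. We determine its value for extremile estimation from i.i.d. data when the mean and scale functions can be estimated accurately enough, for instance at the root-$n$ rate. For a tail index $1/4<\gamma<1/2$, and under a second-order condition on the absolute noise, the asymptotic variance $\gamma^2$ of the Hill estimator can be lowered to $(1/2-\gamma)^2$. Over a second-order class with known constants, we obtain the exact asymptotic minimax probability of over- or underestimating an extreme conditional extremile by a given margin. The restriction is worthless for $\gamma\le1/4$ and shortens the margin by an explicit factor for $\gamma>1/4$. For centered noise bounded from below, the corresponding threshold is $1/2$, and above it the restriction also improves the rate at a range of intermediate levels. Further lower bounds show that these minimax gains disappear when the restriction is only a normalization.

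## 1. Introduction

Extremiles, introduced by Daouia et al. (2019), measure tail risk through expected maxima. For $\tau\ge1/2$, the extremile of a variable with distribution function $F$ is

$$\xi_\tau=\int_0^1F^{-1}(1-u)\,r(1-u)^{r-1}\,du,\qquad r=r(\tau)=\frac{\log(1/2)}{\log\tau}.$$

In the regression model

$$Y=m(\boldsymbol X)+\sigma(\boldsymbol X)\varepsilon,\tag{1}$$

with $\varepsilon$ independent of $\boldsymbol X$, one has $\xi_\tau(Y\mid\boldsymbol x)=m(\boldsymbol x)+\sigma(\boldsymbol x)\xi_\tau(\varepsilon)$.

Chen et al. (2023), following the treatment of expectiles by Girard et al. (2021), estimate this quantity from residuals when $\varepsilon$ has tail index $\gamma>0$. At intermediate levels their direct estimator is asymptotically normal for $\gamma<1/2$. At extreme levels their estimators inherit the limit of a Hill-type estimator based on $k$ order statistics, whose asymptotic variance is $\gamma^2$. The errors in $m$ and $\sigma$ are asked to be $o_P(k^{-1/2})$.

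These conclusions look hard to improve. Optimal rates for the tail index are known from Hall and Welsh (1984) and Novak (2014). Drees (2001) derived asymptotic minimax risk bounds from a white noise limit experiment, and Beirlant et al. (2006) established the semiparametric efficiency of Hill-type estimation. Those results, however, concern models without moment restrictions.

Chen et al. (2023) assume $E\varepsilon=0$ and $E\varepsilon^2=1$, and their first example is

$$Y=\alpha+\boldsymbol\beta^\top\boldsymbol X+s(\boldsymbol\theta^\top\boldsymbol X+1)\,\varepsilon,\qquad s(t)=t\ \text{ or }\ s(t)=e^t.\tag{2}$$

The intercept of the scale is fixed, so $\sigma$ is identified without using the variance. Whatever part of the unit variance the moderate residuals do not account for must therefore lie in the tail.

This paper makes three contributions.

1. We construct estimators that use this information. For $1/4<\gamma<1/2$, one of them reduces the variance $\gamma^2$ to $(1/2-\gamma)^2$. For centered noise bounded from below, another gives a Gaussian limit for direct extremile estimation when $1/2<\gamma<1$.
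2. Our main result is the exact minimax constant for extreme conditional extremiles, over a second-order class with known constants.
3. We prove lower bounds for models that can absorb the restriction. They show that, for $\gamma>1/4$, accuracy $o_P(k^{-1/2})$ for $m$ and $\sigma$ does not make residuals as informative as unit-variance errors. They also identify the power of $n$ that is needed.

The upper bounds require sufficiently accurate estimators of $m$ and $\sigma$, which we construct for model (2).

Several ingredients are borrowed. Our tail statistic is the heavy-tailed mean estimator of Peng (2001), solved for the tail index. It is also a counterpart of the mean-of-order-$p$ estimator of Brilhante et al. (2013), which is asymptotically normal for $p\gamma<1/2$. Normality of the trimmed sums involved goes back to Csörgő et al. (1986), and kernel estimators of the tail index to Csörgő et al. (1985). The risk criterion is that of Huber (1968). Matching a linear estimator to a hardest pair of alternatives follows Donoho (1994) and Drees (2001). Ahmed and Einmahl (2019) improve the Hill estimator with a different kind of side information, namely extra observations of related variables. We know of no earlier sharp minimax result for tail estimation under a moment restriction.

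Section 2 sets out the assumptions. Section 3 presents the estimators and the minimax theorem. Section 4 treats restrictions that are only normalizations, Section 5 returns to the examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Moment restrictions in the heteroscedastic regression model

The observations $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, are i.i.d. from (1), and $\varepsilon$ has a continuous distribution function $F$. The covariate has a fixed law with compact support $S$, and $\boldsymbol x\in S$ is fixed. The pair $(m,\sigma)$ belongs to a known nonempty class $\mathcal G_n$, on which $|m|$, $\sigma$ and $1/\sigma$ are bounded by a constant independent of $n$.

We consider two restrictions, indexed by $p\in\{1,2\}$.

**Condition $\mathcal M_2$:** $E\varepsilon=0$ and $E\varepsilon^2=1$.

**Condition $\mathcal M_1$:** $E\varepsilon=0$ and $\varepsilon\ge-B$ for a constant $B$.

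The first is the assumption of Chen et al. (2023). The second suits nonnegative claims with possibly infinite variance. Put $\psi_1(y)=y$ and $\psi_2(y)=y^2-1$, so that $E\psi_p(\varepsilon)=0$ under $\mathcal M_p$.

Let $q(u)$ be the $(1-u)$-quantile of $Z=|\varepsilon|$. For a fixed law we use the usual second-order condition.

**Condition $\mathcal C_2(\gamma,\rho,A)$:** Here $\gamma>0$, $\rho<0$, the function $A$ has constant sign and tends to zero, and for all $y>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left[\frac{q(1/(ty))}{q(1/t)}-y^\gamma\right]=y^\gamma\frac{y^\rho-1}{\rho}.$$

For uniform statements, write $\nu=-\rho>0$ and fix $0<\gamma_1<\gamma_2<1/p$ and $b>0$. Also fix $B\ge B_0$, where $B_0$ depends only on these constants and is specified in Appendix A.

**The class $\mathcal F_p$** consists of the laws satisfying $\mathcal M_p$ with the following properties. The function $q$ is locally absolutely continuous on $(0,1/B]$, and $q(1/B)\ge1/B$. For some $\gamma\in[\gamma_1,\gamma_2]$, some $\pi\in[1/B,1]$ and almost all $u\le1/B$,

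$$-\frac{uq'(u)}{q(u)}=\gamma\{1+e(u)\},\qquad |e(u)|\le bu^\nu,\qquad\left|\frac{P(\varepsilon>q(u))}{u}-\pi\right|\le Bu^\nu.\tag{3}$$

The first two relations are a von Mises condition with a bound on its remainder. The third is a tail balance condition.

Given estimators $\bar m$ and $\bar\sigma$, set

$$\widehat\varepsilon_i=\frac{Y_i-\bar m(\boldsymbol X_i)}{\bar\sigma(\boldsymbol X_i)},\qquad\delta_n=\sup_S\left(\frac{|\bar m-m|}{\sigma}+\left|\frac{\bar\sigma}\sigma-1\right|\right).$$

The ordered residuals are $\widehat\varepsilon_{1,n}\le\dots\le\widehat\varepsilon_{n,n}$, and the ordered absolute residuals are $\widehat Z_{(1)}\ge\dots\ge\widehat Z_{(n)}$. An estimator is set to zero whenever its formula is undefined. A statement holds *uniformly* if it holds along every sequence of models in $\mathcal G_n\times\mathcal F_p$.

Throughout, $a=p\gamma$. For $1/2<a<1$, define

$$w=\frac a{1-a},\qquad z=\frac{a(1-a+\nu)}{(1-a)(a+\nu)},\qquad\kappa=\frac{1-a}{a}\left(\frac{a+\nu}{1-a+\nu}\right)^{1/(1+2\nu)}.\tag{4}$$

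For $a\le1/2$, set $w=z=\kappa=1$. These functions of $a$ are continuous and satisfy $\kappa^{1+2\nu}zw^{2\nu}=1$. When $a>1/2$, we have $w,z>1$ and $\kappa<1$.

## 3. Estimation of extremiles under a moment restriction

### 3.1. Direct estimation of intermediate extremiles

Under $\mathcal M_1$ we subtract $r=r(\tau_n)$ times the mean residual from the empirical extremile. This control variate cancels the leading weight on the largest residuals:

$$\widetilde\xi_{\tau_n}(Y\mid\boldsymbol x)=\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\sum_{i=1}^n\left[\left(\frac in\right)^r-\left(\frac{i-1}n\right)^r-\frac rn\right]\widehat\varepsilon_{i,n}.$$

**Theorem 3.1.** *Let $p=1$ and $\gamma_1>1/2$. Suppose that $\tau_n\to1$, $n(1-\tau_n)\to\infty$, and $\delta_n=O_P(n^{-1/2})$ uniformly. Then, uniformly,*

$$\sqrt{\frac{n(1-\tau_n)}{V^*(\gamma)}}\left(\frac{\widetilde\xi_{\tau_n}(Y\mid\boldsymbol x)}{\xi_{\tau_n}(Y\mid\boldsymbol x)}-1\right)\xrightarrow d\mathcal N(0,1),$$

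*where*

$$V^*(\gamma)=\frac{\gamma^2\log2}{\Gamma(1-\gamma)^2}\int_0^\infty\!\!\int_0^\infty(tu)^{-\gamma-1}(1-e^{-t})(1-e^{-u})(t\wedge u)\,dt\,du.$$

**Remark 1.** The variance in Theorem 3.1 of Chen et al. (2023) has $e^{-t}e^{-u}$ in place of $(1-e^{-t})(1-e^{-u})$, and is infinite for these values of $\gamma$. Their indirect estimator covers $\gamma<1$, but under bias conditions that limit the growth of $n(1-\tau_n)$. No such condition is needed here.

### 3.2. Estimation of the tail index

Let $\widehat\gamma_k^{\rm H}=k^{-1}\sum_{i\le k}\log(\widehat Z_{(i)}/\widehat Z_{(k+1)})$ be the Hill estimator, and define

$$\widehat S_k=\sum_{i=1}^k\widehat Z_{(i)}^p-\sum_{i=1}^n\psi_p(\widehat\varepsilon_i),\qquad\widehat\gamma_k^{\rm C}=\frac1p\left(1-\frac{k\widehat Z_{(k+1)}^p}{\widehat S_k}\right).$$

For $p=2$, $\widehat S_k=n-\sum_{i>k}\widehat Z_{(i)}^2$ is the part of the expected sum of squares left for the top $k$ residuals. With $\widehat a=p\widehat\gamma_k^{\rm H}$, put

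$$\widehat\gamma_k^{\rm R}=\widehat\gamma_k^{\rm H}+\frac{(2\widehat a-1)_+}{\widehat a^2}\left(\widehat\gamma_k^{\rm C}-\widehat\gamma_k^{\rm H}\right).$$

**Theorem 3.2.** *Let $F$ satisfy $\mathcal M_p$ and $\mathcal C_2(\gamma,\rho,A)$ with $1/2<p\gamma<1$. Suppose that $k\to\infty$, $k/n\to0$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$, and*

$$\delta_n=o_P\!\left(n^{-1/2}(n/k)^{p\gamma-1/2}\right).\tag{5}$$

*Then*

$$\sqrt k\,(\widehat\gamma_k^{\rm R}-\gamma)\xrightarrow d\mathcal N\!\left(\frac{\lambda}{(1-\rho)z},\ \Big(\frac1p-\gamma\Big)^2\right).$$

**Remark 2.** The corresponding limit for $\widehat\gamma_k^{\rm H}$ is $\mathcal N(\lambda/(1-\rho),\gamma^2)$. Thus the bias is divided by $z$ and the standard deviation by $w$.

The bias correction of Caeiro et al. (2005) remains available. Suppose that $A(t)=\gamma b't^\rho$, that $\bar b$ is consistent for $b'$, and that $(\bar\rho-\rho)\log n=o_P(1)$. By Slutsky's lemma, subtracting the plug-in estimate of $A(n/k)/\{(1-\rho)z\}$ centers the limit. For $p=2$, either version may serve as $\bar\gamma$ in Theorem 3.4 of Chen et al. (2023), under the other assumptions of that theorem.

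### 3.3. Minimax estimation of extreme conditional extremiles

Put

$$k_n=\lfloor n^{2\nu/(1+2\nu)}\rfloor,\qquad\omega_n(\gamma)=n^{-1/2}(n/k_n)^{p\gamma-1/2},\qquad L_n=\log\frac{k_n}{n(1-\tau_n')}.$$

The extreme level is assumed to satisfy

$$n(1-\tau_n')=O(1),\qquad L_n=o(\sqrt{k_n}).\tag{6}$$

For $c>0$, let

$$c_\nu=\frac{2\nu^2}{(1+\nu)(1+2\nu)},\qquad\Delta_n=b^{1/(1+2\nu)}\left(\frac{c^2}{c_\nu n}\right)^{\nu/(1+2\nu)}.$$

We measure risk by the larger of the probabilities of overestimation and underestimation:

$$\mathcal R_n=\inf_{\widehat\xi}\ \sup_{\mathcal G_n\times\mathcal F_p}\ \max_\pm\ P\left(\pm\Big[\frac{\widehat\xi}{\xi_{\tau_n'}(Y\mid\boldsymbol x)}-1\Big]>\gamma\,\kappa(p\gamma)\,\Delta_nL_n\right).$$

The infimum is over all estimators. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.3.** *Assume (6), and let $c>0$.*

*(i) For every $\mathcal G_n$, even one consisting of a single pair, $\liminf_n\mathcal R_n\ge\Phi(-c)$.*

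*(ii) Suppose that some estimators of $m$ and $\sigma$ satisfy $\delta_n=o_P(k_n^{-1/2})$ uniformly. Suppose also that, for each $\eta>0$, they satisfy $\delta_n=o_P(\omega_n(\gamma))$ uniformly over the models with $p\gamma\ge1/2+\eta$. Then*

$$\lim_{n\to\infty}\mathcal R_n=\Phi(-c).$$

*Both requirements hold if $\delta_n=O_P(n^{-1/2})$ uniformly.*

For (ii) we use the extrapolation formula of the indirect estimator of Chen et al. (2023),

$$\widehat\xi=\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\,g(\widehat\gamma)\,e^{\widehat\gamma L_n}\,\widehat\varepsilon_{n-k_n,n},\qquad g(t)=\Gamma(1-t)(\log2)^t,\tag{7}$$

with a new $\widehat\gamma$. For a working value $a'\in[1/2,1)$, evaluate $w,z,\kappa$ at $a'$, take $k=\lfloor n(z\kappa\Delta_n/b)^{1/\nu}\rfloor$, and set

$$\widehat\gamma(a')=\frac{1+\nu}{\nu w^2}\left[\sum_{i=1}^k\frac ik\Big\{1-z\Big(\frac ik\Big)^\nu\Big\}\log\frac{\widehat Z_{(i)}}{\widehat Z_{(i+1)}}+\frac{z-1}{1-a'}\,\widehat\gamma_k^{\rm C}\right].\tag{8}$$

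The proof chooses $a'$ from the data. For $a'=1/2$, formula (8) is a kernel estimator of Csörgő et al. (1985), which ignores the restriction.

**Remark 3.** Since $c$ is arbitrary and $[\gamma_1,\gamma_2]$ may be arbitrarily short, the factor $\gamma\kappa(p\gamma)$ is sharp locally in $\gamma$. With unit variance it equals $\gamma$ up to $\gamma=1/4$, and it tends to zero as $\gamma\uparrow1/2$.

The laws used for (i) satisfy $\mathcal C_2$ with $A(t)=\gamma b't^\rho$ and $0<|b'|\le b$. Assuming this form of $A$, as bias reduction methods do, therefore does not lower the minimax risk.

## 4. Lower bounds when the restriction is only a normalization

A regression model may absorb a small violation of $\mathcal M_p$ into $m$ or $\sigma$.

**Condition $\mathcal N(t_n)$:** For some $(m_0,\sigma_0)$ and all $|t|\le t_n$, the class $\mathcal G_n$ contains $(m_0,(1+t)\sigma_0)$ if $p=2$, and $(m_0+t\sigma_0,\sigma_0)$ if $p=1$.

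Let $\mathcal R_n^0$ denote $\mathcal R_n$ with $\kappa$ replaced by $1$.

**Theorem 4.1.** *Let $p\gamma_1>1/2$ and $\gamma_0\in(\gamma_1,\gamma_2)$. Assume $\mathcal N(t_n)$ with $t_n/\omega_n(\gamma_0)\to\infty$.*

*(i) Under (6), $\liminf_n\mathcal R_n^0\ge\Phi(-c)$. If some estimators satisfy $\delta_n=o_P(k_n^{-1/2})$ uniformly, then $\mathcal R_n^0\to\Phi(-c)$.*

*(ii) Let $p=1$ and $\tau_n\to1$, and suppose that $j_n=n(1-\tau_n)$ satisfies $j_n/k_n\to\infty$. Then, for some $c'>0$,*

$$\liminf_n\ \inf_{\widehat\xi}\ \sup_{\mathcal G_n\times\mathcal F_1}P\left(\Big|\frac{\widehat\xi}{\xi_{\tau_n}(Y\mid\boldsymbol x)}-1\Big|>\frac{c'}{\sqrt{j_n}}\Big(\frac{j_n}{k_n}\Big)^{\gamma_0-1/2}\right)>0.$$

**Remark 4.** At the levels in (ii), the rate $j_n^{-1/2}$ of Theorem 3.1 is unattainable when centering is only a normalization.

**Remark 5.** Let $\mathcal G_n$ be exactly the family in $\mathcal N(t_n)$, with $\omega_n(\gamma_0)\ll t_n\ll k_n^{-1/2}$. The choice $(\bar m,\bar\sigma)=(m_0,\sigma_0)$ gives $\delta_n=o(k_n^{-1/2})$, so conditions (14) and (15) of Chen et al. (2023) hold with $k\asymp k_n$. Nevertheless, no estimator achieves the minimax margin available when $m$ and $\sigma$ are known. Taking $[\gamma_1,\gamma_2]$ short shows that the power of $n$ in $\omega_n$ cannot be relaxed in Theorem 3.3(ii).

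## 5. Examples

**Mean-variance regression model.** Suppose that $\boldsymbol X$ has a density bounded away from zero on a known cube. Let $\mathcal G_n$ be given by (2), with $(\alpha,\boldsymbol\beta,\boldsymbol\theta)$ in a fixed compact set on which the scale is positive throughout $S$.

**Proposition 5.1.** *There are estimators with $\delta_n=O_P(n^{-1/2})$ uniformly in each of the following cases:*

*(a) $p=2$, and $s(t)=t$ or $s(t)=e^t$;*

*(b) $p=1$, $s(t)=e^t$, and $\boldsymbol\theta\ne0$ throughout the parameter set.*

The accuracy requirements of Section 3 are therefore met in these cases.

The symmetric generalized Pareto noise simulated by Chen et al. (2023) has $e(u)=u^\gamma/(1-u^\gamma)$. It belongs to $\mathcal F_2$ with $\nu=\gamma$, $b>1$ and $B$ large. Table 1 evaluates (4) for $\nu=\gamma$. Its last column is the factor by which $n$ would have to grow to give the same margin with $\kappa$ replaced by $1$.

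**Table 1.** Asymptotic gains from unit variance, computed from the formulas.

| $\gamma$ | Variance ratio $w^{-2}$ | Bias ratio $z^{-1}$ | Margin ratio $\kappa$ | Sample size factor $w^2z^{1/\nu}$ |
|---|---|---|---|---|
| $\le0.25$ | 1 | 1 | 1 | 1 |
| 0.30 | 0.444 | 0.857 | 0.780 | 3.8 |
| 0.35 | 0.184 | 0.692 | 0.568 | 15.6 |
| 0.40 | 0.063 | 0.500 | 0.367 | 90.5 |

**Models with a free normalization.** Any class in which $\sigma$ may be multiplied by constants near one satisfies $\mathcal N(t_n)$ for $p=2$, with constant $t_n$. The heteroscedastic single-index model is of this kind. For $p=1$, the condition holds in (2) when $s(t)=t$ and the parameter set has an interior point. Theorem 4.1 applies to these models.

## 6. Conclusion

A moment restriction of order $p$ improves the minimax constant for extreme extremiles over $\mathcal F_p$ exactly when $p\gamma>1/2$. The improvement requires the regression model to fix the normalization to an accuracy governed by $\omega_n$, so the new estimators should be used only when the restriction is trusted.

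The results are asymptotic and concern independent data. The estimators of Theorems 3.1 and 3.2 do not use $b$ or $\rho$, but the exactly minimax construction does. Adaptation to unknown $\rho$, studied without moment restrictions by Carpentier and Kim (2015), is not treated here.

## Appendix A. Auxiliary lemmas

For $\gamma_0\in[\gamma_1,\gamma_2]$, define a law $F_0$ satisfying $\mathcal M_p$ as follows.

- If $p=2$, it is symmetric, with $q_0(u)=\sqrt{1-2\gamma_0}\,u^{-\gamma_0}$.
- If $p=1$, it is the mean-zero mixture of the uniform law on $[-1,0]$ and the Pareto law with survival function $y^{-1/\gamma_0}$, $y\ge1$.

Choose $B_0\ge2$ such that $bB_0^{-\nu}\le1/2$ and $q_0(1/B_0)\ge2$ for all these $\gamma_0$. Then $F_0\in\mathcal F_p$, and $q_0(u)=c_0u^{-\gamma_0}$ on $(0,1/B]$ for some $c_0>0$.

**Lemma A.1.** *Uniformly over $\mathcal F_p$, there are constants $C_F\asymp1$ such that, as $u\to0$ and $\tau\to1$,*

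$$q(u)=C_Fu^{-\gamma}\{1+O(u^\nu)\},\qquad F^{-1}(1-u)=C_F(u/\pi)^{-\gamma}\{1+O(u^\nu)\},$$

$$\xi_\tau(\varepsilon)=g(\gamma)C_F\Big(\frac\pi{1-\tau}\Big)^\gamma\{1+O((1-\tau)^{\nu\wedge1})\}.$$

**Proof.** We have $1/B\le q(1/B)\le BE|\varepsilon|\le2B^2$. Integrating the first relation in (3) gives the first expansion. Inverting the tail balance relation gives the second.

In the integral defining $\xi_\tau$, the region $u>u_1$ contributes at most $r(1-u_1)^{r-1}E|\varepsilon|$ in absolute value. For fixed small $u_1$ this is exponentially small. On the remaining region, apply

$$\int_0^1u^{-y}r(1-u)^{r-1}du=\Gamma(1-y)r^y\{1+O(1/r)\}$$

with $y=\gamma$ and $y=\gamma-\nu$. Finally, $r(1-\tau)=\log2+O(1-\tau)$. □

In Lemmas A.2 and A.3, $k\to\infty$ and $k/n\to0$. The law is either fixed and satisfies $\mathcal M_p$ and $\mathcal C_2$ with $a<1$, or varies in $\mathcal F_p$ with a convergent tail index. In both cases $q(u)\sim C_Fu^{-\gamma}$ as $u\to0$, uniformly in $n$.

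The letters $\gamma$ and $a$ denote current values, and asymptotic variances are evaluated at their limits. Symbols $Z_{(i)}$ and $S_k$ without hats refer to the true errors. Write $Z_i=q(U_i)$ with independent uniform $U_i$, let $U_{(1)}\le\dots\le U_{(n)}$ be their order statistics, and set

$$V=U_{(k+1)},\qquad\zeta_i=i\log(U_{(i+1)}/U_{(i)}).$$

By Rényi's representation, $\zeta_1,\dots,\zeta_k$ are independent standard exponentials, independent of $(U_{(i)})_{i>k}$. Also $\sqrt k(nV/k-1)\xrightarrow d\mathcal N(0,1)$.

**Lemma A.2.** *If $\lim a>1/2$, then*

$$\frac{S_k}{kZ_{(k+1)}^p}=\int_0^1\frac{q(Vt)^p}{q(V)^p}\,dt+\frac{N_n+o_P(1)}{\sqrt k}.$$

*Here $N_n$ is independent of $\zeta_1,\dots,\zeta_k$ and is asymptotically centered normal, with variance $a^2/\{(1-a)^2(2a-1)\}$.*

**Proof.** Put $Q=q^p$. The variable $|\varepsilon|^p-\psi_p(\varepsilon)$ is bounded and has mean $\int_0^1Q$. Hence

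$$S_k=n\int_0^1Q-\sum_{i>k}Q(U_{(i)})+O_P(\sqrt n).$$

Given $V$, the $U_{(i)}$ with $i\ge k+2$ are an ordered sample from the uniform law on $(V,1)$. Let $T_n$ be $\sum_{i\ge k+2}Q(U_{(i)})$ minus its conditional mean. Since $(n-k-1)/(1-V)=n+O_P(\sqrt k)$,

$$S_k=n\int_0^VQ-T_n-Q(V)+O_P(\sqrt n).$$

Because $\lim a>1/2$, we have $vQ(v)^2\to\infty$ for $v\sim k/n$. The last two terms are therefore $o_P(\sqrt k\,Q(V))$.

For such $v$ and $j=2,3$,

$$\int_v^1Q^j\sim\frac{vQ(v)^j}{ja-1}.$$

Conditionally on $V=v$, the variance of $T_n/(\sqrt k\,Q(V))$ is thus $1/(2a-1)+o(1)$, and its Lyapunov ratio is $O(k^{-1/2})$. It follows that this variable and $\sqrt k(nV/k-1)$ converge jointly to independent normals.

As $\int_0^1Q(Vt)/Q(V)\,dt=1/(1-a)+o_P(1)$, the claim holds with

$$N_n=\frac{\sqrt k(nV/k-1)}{1-a}-\frac{T_n}{\sqrt k\,Q(V)}.$$

This is a function of $(U_{(i)})_{i>k}$. Its asymptotic variance is $(1-a)^{-2}+(2a-1)^{-1}$, as stated. □

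**Lemma A.3.** *If $\delta_n=o_P(k^{-1/2})$, replacing residuals by errors changes $\widehat\gamma_k^{\rm H}$, and the sum in (8) for bounded $z$, by $o_P(k^{-1/2})$. If also $\lim a>1/2$ and (5) holds, the same is true of $\widehat\gamma_k^{\rm C}$.*

**Proof.** When $\delta_n\le1/4$,

$$|\widehat\varepsilon_i-\varepsilon_i|\le2\delta_n(1+|\varepsilon_i|).\tag{9}$$

The maps $y\mapsto y\pm2\delta_n(1+|y|)$ are increasing, so (9) also holds for the ordered values and for the ordered absolute values. Hence

$$\max_{i\le k+1}|\log(\widehat Z_{(i)}/Z_{(i)})|=O_P(\delta_n).$$

Summation by parts gives the first assertion, because $t(1-zt^\nu)$ has bounded variation on $[0,1]$.

Next, $|\widehat S_k-S_k|\le C\delta_n\sum_i(1+Z_i^p)=O_P(n\delta_n)$. Under (5) this is $o_P(\sqrt k\,Z_{(k+1)}^p)$. Lemma A.2 now gives the second assertion. □

For $0<a<1$, define

$$h_a(t)=\begin{cases}1-zt^\nu,&0<t\le1,\\(1-z)t^{-a},&t>1,\end{cases}\qquad K_a(t)=h_a(t)+(z-1)t^{-a},\qquad D=\frac{\nu w^2}{1+\nu}.$$

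**Lemma A.4.** *We have $|h_a(t)-1|\le zt^\nu$. The function $K_a$ is nonnegative and vanishes on $[1,\infty)$. With integrals over $(0,\infty)$,*

$$\int h_a^2=w^2c_\nu,\qquad\int K_a=D,\qquad\int t^\nu K_a=\frac D{z(1+2\nu)}.$$

*If $a>1/2$, then also $\int t^{-a}h_a=0$.*

**Proof.** The inequalities follow from $z\ge1$ and the fact that $K_a$ decreases to zero on $(0,1]$. For $a\le1/2$ the integrals are elementary.

For $a>1/2$, put $y=z-1=(2a-1)\nu/\{(1-a)(a+\nu)\}$. Then

$$\int t^{-a}h_a=\frac1{1-a}-\frac z{1-a+\nu}-\frac y{2a-1}=0,$$

$$\int h_a^2=c_\nu-\frac{2\nu y}{(1+\nu)(1+2\nu)}+\frac{y^2}{1+2\nu}+\frac{y^2}{2a-1}=c_\nu\Big\{1+\frac{2a-1}{(1-a)^2}\Big\}=w^2c_\nu,$$

$$\int K_a=\frac\nu{1+\nu}+y\Big(\frac1{1-a}-\frac1{1+\nu}\Big)=D.$$

Finally, $D-z\int t^\nu K_a=\int K_ah_a=\int h_a^2=2\nu D/(1+2\nu)$. □

The definitions also give the identity

$$n\,(z\kappa\Delta_n/b)^{1/\nu}\,(\kappa\Delta_n)^2\,w^2c_\nu=c^2.\tag{10}$$

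**Lemma A.5.** *Let the law vary in $\mathcal F_p$ with a convergent tail index, and let $a'$ be deterministic. Suppose either that $a'=1/2$, or that $a'-a\to0$ and $\lim a>1/2$. Then (8), computed from the true errors, satisfies*

$$\frac{\widehat\gamma(a')-\gamma}{\gamma\kappa(a')\Delta_n}=\frac{2\nu}{(1+2\nu)c}\,N_n'+B_n,\qquad N_n'\xrightarrow d\mathcal N(0,1),\quad|B_n|\le\frac1{1+2\nu}+o_P(1).$$

**Proof.** Evaluate $w,z,\kappa,D,h,K$ at $a'$, and note that $V^\nu=O_P(k^{-1/2})$. Let $G_k$ be the empirical distribution function of $U_{(i)}/V$, $i\le k$, and put $\varphi(t)=t(1-zt^\nu)$. By (3), with probability tending to one the sum in (8) equals

$$\frac\gamma k\sum_{i\le k}h(i/k)\zeta_i+\gamma\int_0^1\varphi(G_k(t))\,e(Vt)\,\frac{dt}t.$$

The function $\varphi$ is Lipschitz, $\sup_t|G_k(t)-t|=o_P(1)$, and $|e(Vt)|\le bV^\nu t^\nu$. The sum is therefore

$$\gamma\int_0^1h+\frac\gamma k\sum_{i\le k}h(i/k)(\zeta_i-1)+\gamma\int_0^1h(t)e(Vt)\,dt+o_P(k^{-1/2}).$$

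In the second case of the lemma we also need $\widehat\gamma_k^{\rm C}$. By (3),

$$\frac{q(Vt)^p}{q(V)^p}=t^{-a}\exp\Big\{a\int_t^1e(Vu)\frac{du}u\Big\}.$$

Expanding the exponential and using Fubini's theorem gives

$$\int_0^1\frac{q(Vt)^p}{q(V)^p}dt=\frac1{1-a}+\frac a{1-a}\int_0^1t^{-a}e(Vt)\,dt+O_P(1/k).$$

Lemma A.2 and the delta method yield

$$\widehat\gamma_k^{\rm C}-\gamma=\frac{(1-a)^2N_n}{p\sqrt k}+\gamma(1-a)\int_0^1t^{-a}e(Vt)\,dt+o_P(k^{-1/2}).$$

Substitute these expansions in (8). The constant terms add to $\gamma$ exactly, because $\int K=D$. The centered terms are independent. By Lyapunov's theorem and Lemma A.2, $\sqrt k$ times their sum is asymptotically normal with variance

$$\frac{\gamma^2}{D^2}\Big\{\int_0^1h^2+\int_1^\infty h^2\Big\}=\frac{\gamma^2w^2c_\nu}{D^2}.$$

The remaining term is $\gamma D^{-1}\int_0^1K(t)e(Vt)\,dt+o_P(k^{-1/2})$. Since $K\ge0$, its absolute value is at most $\gamma bV^\nu/\{z(1+2\nu)\}+o_P(k^{-1/2})$.

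To conclude, use $bV^\nu/z=\kappa\Delta_n\{1+o_P(1)\}$, identity (10), and $w^2c_\nu/D=2\nu/(1+2\nu)$. □

We next describe the perturbations used in the lower bounds. Fix $T\ge2$ and let $v=v_n\to0$. For a continuous $f$ with $|f|\le1/2$ that vanishes on $[T,\infty)$, put $I_f(t)=\int_t^\infty f(u)\,du/u$. Let $F[f]$ be obtained from $F_0$ by replacing $q_0(u)$ with

$$q_0(u)\exp\{\gamma_0I_f(u/v)\}$$

and keeping the signs. Its local index $-uq'(u)/q(u)$ is $\gamma_0\{1+f(u/v)\}$ on $(0,1/B]$. With $a=p\gamma_0$, for small $\|f\|_\infty$,

$$\begin{aligned}E_{F[f]}Z^p-E_{F_0}Z^p&=c_0^pv^{1-a}\int_0^Tt^{-a}\big(e^{aI_f(t)}-1\big)dt\\&=c_0^pv^{1-a}\Big\{\frac a{1-a}\int t^{-a}f+O(\|f\|_\infty^2)\Big\}.\end{aligned}\tag{11}$$

**Lemma A.6.** *Let $h$ be smooth on $(0,\infty)$ and vanish on $[T,\infty)$, with $h(t)$ and $th'(t)$ bounded. Suppose that $\Delta\to0$ and $nv\Delta^2\int h^2\to c_1^2$, where $c_1>0$. If $f_\pm$ are as above and $\|f_\pm\mp\Delta h\|_\infty=o(\Delta)$, then*

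$$\int dF[f_+]^{\otimes n}\wedge dF[f_-]^{\otimes n}\to2\Phi(-c_1).$$

**Proof.** The signs carry no information, and the two laws agree outside the top $Tv$ fraction of $Z$. Under $F[f]$, the density of $\log Z$ at the point with exceedance probability $vt$ is $vt/[\gamma_0\{1+f(t)\}]$.

A point with exceedance probability $vt$ under $F[f_+]$ has exceedance probability $vt'$ under $F[f_-]$, where

$$\log(t'/t)=I_{f_-}(t')-I_{f_+}(t).$$

Put $\ell(t)=1+|\log t|$. Since $|I_{f_-}(t')-I_{f_-}(t)|\le C\Delta|\log(t'/t)|$, we obtain $\log(t'/t)=-2\Delta I_h(t)+o(\Delta)\ell(t)$, uniformly in $t<T$. As $h$ is Lipschitz in $\log t$, the log likelihood ratio is

$$\Lambda=\log\frac{dF[f_-]}{dF[f_+]}=\log\frac{t'}t+\log\frac{1+f_+(t)}{1+f_-(t')}=2\Delta(h-I_h)(t)+o(\Delta)\ell(t)$$

for $t<T$, and zero otherwise.

Under $F[f_+]$, the variable $t$ has density $v$ on $(0,T)$. Moreover, $(tI_h^2)'=I_h^2-2hI_h$ implies $\int(h-I_h)^2=\int h^2$. Consequently

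$$nE\Lambda^2\to4c_1^2,\qquad nE|\Lambda|^3e^{|\Lambda|}\to0.$$

Together with $Ee^\Lambda=1$, these give $nE\Lambda\to-2c_1^2$. By Lyapunov's theorem, $\sum_i\Lambda_i\xrightarrow d\mathcal N(-2c_1^2,4c_1^2)$. The integral in the statement is $E\min(1,e^{\sum_i\Lambda_i})$, which tends to $2\Phi(-c_1)$. □

## Appendix B. Proofs of main results

For uniform assertions we may pass to a subsequence along which $\gamma$ converges. We also use the following consequence of $\xi_\tau(\varepsilon)\to\infty$ and the bounds on $\mathcal G_n$. If $\bar\xi/\xi_\tau(\varepsilon)=O_P(1)$, then

$$\frac{\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\bar\xi}{\xi_\tau(Y\mid\boldsymbol x)}-1=\Big(\frac{\bar\xi}{\xi_\tau(\varepsilon)}-1\Big)\{1+o(1)\}+O_P(\delta_n).\tag{12}$$

**Proof of Theorem 3.1.** Here $\pi=1$, $r\to\infty$ and $r/n\to0$. Put $y_r=C_Fr^\gamma$. Then $\xi_{\tau_n}(\varepsilon)\sim\Gamma(1-\gamma)y_r$ and $y_r/\sqrt r\to\infty$.

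The weights in $\widetilde\xi$ are bounded in absolute value by $r/n$. By the ordered version of (9), replacing residuals by errors changes the weighted sum by $O_P(r\delta_n)=o_P(y_r\sqrt{r/n})$. We may therefore work with the errors.

Let $G$ and $G_n$ be the true and empirical survival functions of $\varepsilon+B$, and put $\phi(u)=1-(1-u)^r-ru$. Since $E\varepsilon=0$, the weighted sum minus $\xi_{\tau_n}(\varepsilon)$ equals

$$\int_0^\infty\{\phi(G_n)-\phi(G)\}=M_n+R_n,\qquad M_n=\int_0^\infty\phi'(G)(G_n-G).$$

We have $|\phi'(u)|\le r\min(1,ru)$. By Lemma A.1, $rG(y_ry)\le Cy^{-1/\gamma}$ and $rG(y_ry)-y^{-1/\gamma}\to0$ for each $y>0$. Since $\int G=B$,

$$n\operatorname{Var}M_n=\iint\phi'(G(y))\phi'(G(y'))G(y\vee y')\,dy\,dy'+O(r^2).$$

Rescale both variables by $y_r$. Dominated convergence applies because $1/\gamma$ stays in a compact subset of $(1,2)$. It gives

$$\frac{n\operatorname{Var}M_n}{ry_r^2}=\iint(1-e^{-y^{-1/\gamma}})(1-e^{-y'^{-1/\gamma}})(y\vee y')^{-1/\gamma}dy\,dy'+o(1).$$

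The last integral is $\Gamma(1-\gamma)^2V^*(\gamma)/\log2$. Furthermore, $M_n$ is an average of i.i.d. centered variables bounded by $Cry_r=o(y_r\sqrt{nr})$. Lindeberg's theorem therefore applies.

It remains to bound $R_n$. Fix $y$ and put $u=G(y)$. If $G_n(y)\ge u/2$ and $r\ge4$, the Taylor remainder is at most $r^2e^{-ru/4}(G_n(y)-u)^2$ in absolute value. The event $G_n(y)<u/2$ has probability at most $e^{-nu/8}$, and on it the remainder is at most $r^2u^2$. As $r\le n$, the expected absolute remainder is bounded by

$$C\frac{r^2u}ne^{-ru/16}\le C'\frac rn\min(1,ru).$$

Integration gives $E|R_n|=O(y_rr/n)=o(y_r\sqrt{r/n})$. The result follows from (12) and $r(1-\tau_n)\to\log2$. □

**Proof of Theorem 3.2.** Condition (5) implies $\delta_n=o_P(k^{-1/2})$, so Lemma A.3 lets us work with the errors. The Hill estimator has the standard expansion

$$\sqrt k(\widehat\gamma_k^{\rm H}-\gamma)=\frac\gamma{\sqrt k}\sum_{i\le k}(\zeta_i-1)+\frac\lambda{1-\rho}+o_P(1);$$

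see Theorem 3.2.5 of de Haan and Ferreira (2006) and its proof.

The function $q^p$ satisfies $\mathcal C_2(a,\rho,pA)$. By Theorem 2.3.9 of the same book, the quotient in that condition is $O(y^a)$ uniformly in $y\ge1$ for large $t$. Dominated convergence gives

$$\sqrt k\left\{\int_0^1\frac{q(Vt)^p}{q(V)^p}dt-\frac1{1-a}\right\}\xrightarrow P\frac{p\lambda}{(1-a)(1-a-\rho)}.$$

By Lemma A.2 and the delta method,

$$\sqrt k(\widehat\gamma_k^{\rm C}-\gamma)\xrightarrow d\mathcal N\left(\frac{\lambda(1-a)}{1-a-\rho},\ \frac{\gamma^2(1-a)^2}{2a-1}\right),$$

asymptotically independently of the Hill estimator.

The two weights in $\widehat\gamma_k^{\rm R}$ sum to one and converge in probability to $(1-a)^2/a^2$ and $(2a-1)/a^2$. The resulting variance is $\gamma^2(1-a)^2/a^2=(1/p-\gamma)^2$. The resulting mean is

$$\frac{\lambda(1-a)}{a^2}\Big\{\frac{1-a}{1+\nu}+\frac{2a-1}{1-a+\nu}\Big\}=\frac\lambda{(1+\nu)z}.\qquad□$$

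**Proof of Theorem 3.3(i).** Fix a pair in $\mathcal G_n$, a value $\gamma_0\in(\gamma_1,\gamma_2)$, and $M>1$. Evaluate $w,z,\kappa$ at $a=p\gamma_0$. Let $h_0\ge0$ be a nonzero smooth function supported in $(1,2)$.

*Step 1: the direction of perturbation.* We construct a smooth $h$, equal to $h_a$ on $(0,1/2]$ and zero on some $[T,\infty)$, such that

$$|h(t)-1|\le z't^\nu\ \text{ for some }z'<Mz,\qquad\int h^2\le Mw^2c_\nu,\tag{13}$$

and $\int t^{-a}h=0$. By Lemma A.4, (13) holds whenever $h$ is sufficiently close to $h_a$ both uniformly and in $L^2$.

If $a>1/2$, smooth the corner of $h_a$ and cut it off far from the origin. Since $t^{-a}\in L^2(1/2,\infty)$, this changes $\int t^{-a}h_a=0$ arbitrarily little. A small multiple of $h_0$ restores the value zero.

If $a\le1/2$, smooth the corner and call the resulting integral $J$. Subtract

$$J\,\frac{\chi(t)t^{-a}}{\int\chi(u)u^{-2a}du},$$

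where $0\le\chi\le1$ is smooth, supported in $(1,T)$, and equal to one on $[2,T-1]$. The denominator diverges as $T\to\infty$. The correction therefore tends to zero both uniformly and in $L^2$.

*Step 2: two admissible laws.* Put

$$\Delta=M\kappa\Delta_n,\qquad v=(Mz\Delta/b)^{1/\nu}.\tag{14}$$

Thus $\Delta\asymp k_n^{-1/2}$ and $v\asymp k_n/n$. By (11) and the intermediate value theorem, there are $\epsilon_\pm=O(\Delta^2)$ for which

$$F_\pm=F[\pm\Delta h+\epsilon_\pm h_0]$$

have exactly the same value of $EZ^p$ as $F_0$. For $p=2$ these laws are symmetric. For $p=1$ only positive values have been altered. In both cases they satisfy $\mathcal M_p$.

Their tail indices are $\gamma_\pm=\gamma_0(1\pm\Delta)$. For large $n$, their remainders in (3) satisfy

$$|e_\pm(u)|=\frac{|\pm\Delta\{h(u/v)-1\}+\epsilon_\pm h_0(u/v)|}{1\pm\Delta}\le\{z'+o(1)\}\Delta(u/v)^\nu\le bu^\nu.$$

Tail balance holds exactly, with $\pi=1/2$ or $\pi=1$. Hence $F_\pm\in\mathcal F_p$.

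*Step 3: separation and testing.* Since $I_h(t)=-\log t+O(1)$ near zero,

$$\log C_{F_\pm}=\log c_0\pm\gamma_0\Delta\log v+O(\Delta).$$

By Lemma A.1 and (6), the two conditional extremiles $\xi_\pm$ satisfy

$$\frac{\xi_+}{\xi_-}-1\sim2\gamma_0\Delta L_n=2M\gamma_0\kappa\Delta_nL_n.$$

The margins $d_\pm$ in the definition of $\mathcal R_n$ are both asymptotic to $\gamma_0\kappa\Delta_nL_n$, which tends to zero. Since $M>1$, eventually $\xi_+(1-d_+)>\xi_-(1+d_-)$. Every estimator therefore satisfies

$$P_+\{\widehat\xi<\xi_+(1-d_+)\}+P_-\{\widehat\xi>\xi_-(1+d_-)\}\ge\int dF_+^{\otimes n}\wedge dF_-^{\otimes n}.$$

By (10), (13) and (14), $nv\Delta^2\int h^2$ is a positive constant no larger than $M^{3+2/\nu}c^2$. Lemma A.6 gives $\liminf_n\mathcal R_n\ge\Phi(-M^{3/2+1/\nu}c)$. Let $M\downarrow1$. □

**Proof of Theorem 3.3(ii).** Fix $\eta\in(0,1/2)$, put $n_0=\lfloor\sqrt n\rfloor$, and define

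$$\widetilde a=\min\left\{p\gamma_2,\ \frac{p\log\max_{i\le n_0}|Y_i|}{\log n_0}\right\}.$$

Lemma A.1 and the bounds on $\mathcal G_n$ give $\widetilde a-a=o_P(1)$ uniformly. Take $a'=\widetilde a$ if $\widetilde a>1/2+\eta$, and $a'=1/2$ otherwise. Compute $\widehat\gamma=\widehat\gamma(a')$ from the last $n-n_0$ residuals, and insert it in (7). Replacing $n$ by $n-n_0$ in (8) changes no asymptotic constant.

Consider any sequence of models with convergent $a$. First compute $\widehat\gamma$ from the true errors, which are independent of $\widetilde a$. Any deterministic sequence of pilot values with the same limit as $a$ splits into at most two subsequences:

- On one, $a'-a\to0$ and $\lim a\ge1/2+\eta$.
- On the other, $a'=1/2$ and $\lim a\le1/2+\eta$.

Lemma A.5 applies to both. On each of them,

$$\liminf\frac{\kappa(a)}{\kappa(a')}\ge y_\eta:=\min_{1/2\le t\le1/2+\eta}\kappa(t).$$

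Conditioning on the pilot shows that $\widehat\gamma-\gamma=O_P(k_n^{-1/2})$ and that, for each $y>0$ and either sign,

$$\limsup_nP\{\pm(\widehat\gamma-\gamma)>y\gamma\kappa(a)\Delta_n\}\le\Phi\Big(-c\,\frac{(1+2\nu)yy_\eta-1}{2\nu}\Big).\tag{15}$$

These conclusions carry over to the residuals. The inequalities in the proof of Lemma A.3 are pathwise, so they apply to our random $k\asymp k_n$ and bounded weights. If $\lim a<1/2+\eta$, the term $\widehat\gamma_k^{\rm C}$ is absent with probability tending to one. Otherwise (5) holds by assumption.

By Lemma A.1 and (9),

$$\widehat\varepsilon_{n-k_n,n}=C_F\{k_n/(n\pi)\}^{-\gamma}\{1+O_P(k_n^{-1/2})\}.$$

Using Lemma A.1 again, together with (6), (12) and $L_n\to\infty$, we get

$$\frac{\widehat\xi}{\xi_{\tau_n'}(Y\mid\boldsymbol x)}-1=(\widehat\gamma-\gamma)L_n+o_P(\Delta_nL_n).$$

Let $y\uparrow1$ in (15), and then let $\eta\downarrow0$. Since $y_\eta\to1$, this gives $\limsup_n\mathcal R_n\le\Phi(-c)$.

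The last sentence of the theorem follows from $k_n/n\to0$ and the definition of $\omega_n$. □

**Proof of Theorem 4.1.** Repeat the lower-bound construction with $w=z=\kappa=1$. Take $h$ to be a nonnegative smooth approximation of $(1-t^\nu)_+$ that agrees with it on $(0,1/2]$, vanishes on $[T,\infty)$ and satisfies (13). Make no moment correction. Define $\Delta$ and $v$ by (14), and note that $\Delta v^{1-p\gamma_0}\asymp\omega_n(\gamma_0)=o(\Delta)$.

We generate data as $Y=m_0(\boldsymbol X)+\sigma_0(\boldsymbol X)\varepsilon_\pm^*$ and check that the resulting models are admissible.

*Case $p=2$.* Let $\varepsilon_\pm^*$ have law $F[\pm\Delta h]$. By (11), its standard deviation is $\varsigma_\pm=1+O(\omega_n(\gamma_0))$. Rescaling does not affect (3), so the calculation in Step 2 shows that $\varepsilon_\pm^*/\varsigma_\pm$ has a law in $\mathcal F_2$. Also $(m_0,\varsigma_\pm\sigma_0)\in\mathcal G_n$ for large $n$.

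*Case $p=1$.* Let $q_\pm$ be the function $q$ of $F[\pm\Delta h]$. Choose a smooth $0\le\chi\le1$ that equals one on $(0,T]$ and zero on $[T+1,\infty)$. Define $\varepsilon_\pm^*$ by replacing $q_0$ with

$$q_\pm^*(u)=q_\pm(u)+\mu_\pm\chi(u/v),\qquad\mu_\pm=\frac{\int_0^1(q_\pm-q_0)}{1-v\int\chi}.$$

Then $E\varepsilon_\pm^*=\mu_\pm$, and (11) gives $\pm\mu_\pm\asymp\omega_n(\gamma_0)$. The added term changes the local index by $O(|\mu_\pm|)=o(\Delta)$. Thus $\varepsilon_\pm^*$ has law $F[f_\pm]$ with $\|f_\pm\mp\Delta h\|_\infty=o(\Delta)$, where $T$ is replaced by $T+1$.

The centered variable $\varepsilon_\pm^*-\mu_\pm$ has $q=q_\pm$ on $(0,Tv]$, where Step 2 verifies (3). On $[Tv,1/B]$ its local index is $\gamma_0+o(\Delta)$, so

$$|e(u)|\le\Delta\{1+o(1)\}\le M\Delta\le bu^\nu.$$

Its law therefore belongs to $\mathcal F_1$. Also $(m_0+\mu_\pm\sigma_0,\sigma_0)\in\mathcal G_n$ for large $n$.

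*Part (i).* In both cases Lemma A.6 applies to $\varepsilon_\pm^*$. The renormalizations are $o(\Delta)$, so Step 3 is unchanged and gives the lower bound. For the upper bound, repeat the proof of Theorem 3.3(ii) with $a'=1/2$ throughout and with $\kappa$ replaced by $1$.

*Part (ii).* The upper quantile functions of $\varepsilon_\pm^*$ differ only for $u\le(T+1)v$, and there $q_+^*\ge q_-^*$. Since $rv\asymp k_n/j_n\to0$, the extremile weight on that range is $r\{1+o(1)\}$. Hence

$$\xi_{\tau_n}(\varepsilon_+^*)-\xi_{\tau_n}(\varepsilon_-^*)\sim r(\mu_+-\mu_-)\asymp r\,\omega_n(\gamma_0).$$

Both conditional extremiles are of order $r^{\gamma_0}$, by Lemma A.1 and $\Delta\log n\to0$. Their relative separation is therefore of order

$$r^{1-\gamma_0}\omega_n(\gamma_0)\asymp j_n^{-1/2}(j_n/k_n)^{\gamma_0-1/2}.$$

By Lemma A.6, the sum of the error probabilities of any test between the two models stays bounded away from zero. The claim follows for $c'$ small enough. □

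**Proof of Proposition 5.1.** Choose $u_1\le1/(2B)$ such that $q(2u_1)>B$ throughout $\mathcal F_p$, and put $y_1=q(u_1)$. By (3), $y_1$ ranges over a compact subinterval of $(0,\infty)$. The density of $Z$ is bounded below on a neighborhood of $y_1$, with the bound and the size of the neighborhood uniform over $\mathcal F_p$. When $p=1$, the same holds for the density of $\varepsilon$.

Define a response $Y'$ and its conditional $(1-u_1)$-quantile $Q_\vartheta$ as follows.

- In case (a), $Y'=|Y-m(\boldsymbol X)|$ and $Q_\vartheta(\boldsymbol x)=y_1s(\boldsymbol\theta^\top\boldsymbol x+1)$, with $\vartheta=(y_1,\boldsymbol\theta)$.
- In case (b), $Y'=Y$ and $Q_\vartheta(\boldsymbol x)=\alpha+\boldsymbol\beta^\top\boldsymbol x+y_1e^{\boldsymbol\theta^\top\boldsymbol x+1}$, with $\vartheta=(\alpha,\boldsymbol\beta,y_1,\boldsymbol\theta)$.

As a map into the continuous functions on the given cube $S_0$, $\vartheta\mapsto Q_\vartheta$ is smooth and injective, with injective derivative. In case (b) this follows from $\boldsymbol\theta\ne0$ and the linear independence of exponential polynomials with distinct exponents. Compactness gives $c_2>0$ such that

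$$\sup_{S_0}|Q_{\vartheta'}-Q_\vartheta|\ge2c_2|\vartheta'-\vartheta|.$$

The Lipschitz constant of $Q_{\vartheta'}-Q_\vartheta$ on $S_0$ is $O(|\vartheta'-\vartheta|)$. We can therefore fix a finite partition of $S_0$ into cubes with the following property. For any $\vartheta'\ne\vartheta$, there is a cube on which this difference has constant sign and absolute value at least $c_2|\vartheta'-\vartheta|$.

For each cube $I$, let $T_I(\vartheta')$ be the empirical $(1-u_1)$-quantile of the values $Y_i'-Q_{\vartheta'}(\boldsymbol X_i)$ with $\boldsymbol X_i\in I$. At the true $\vartheta$, the density bound and Chebyshev's inequality give $\max_I|T_I(\vartheta)|=O_P(n^{-1/2})$ uniformly. Monotonicity of empirical quantiles gives

$$\max_I|T_I(\vartheta')|\ge c_2|\vartheta'-\vartheta|-\max_I|T_I(\vartheta)|.$$

A minimizer of the left side over the compact parameter set is thus uniformly root-$n$ consistent. This proves (b).

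In case (a), estimate $m$ by ordinary least squares. Since $E\varepsilon=0$ and $E\varepsilon^2=1$, its error on $S$ is uniformly $O_P(n^{-1/2})$. Using $|Y_i-\bar m(\boldsymbol X_i)|$ in place of $Y_i'$ changes every $T_I(\vartheta')$ by at most that error. The same argument then proves (a). □
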